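# Sparse Logistic Regression with a Spectrum-Adaptive Line Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Chen and Ye solve $\ell_1$-ball constrained logistic regression by Nesterov's method with an adaptive line search. They guarantee an error of $O(LR^2/N^2)$, where $L$ bounds the largest eigenvalue of the Hessian and $R$ the distance to a solution. Recent work lowers this to $LR^2/N^3$ on the $\ell_1$-ball, up to logarithms, and no better exponent is possible in terms of $L$ alone. We propose a line search that adapts to the whole spectrum. Suppose that the curvature of a convex objective is dominated by an unknown matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and that a solution lies within $\ell_p$-distance $R$, where $1\le p\le2$. Our deterministic scheme has error

$$O\!\left(\frac{\Lambda_{cN}R^2}{N^{1+2/p}}\right),\qquad \Lambda_t=\max_{1\le j\le n}\left(2^{-t}\lambda_1\cdots\lambda_j\right)^{1/j},$$

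with absolute constants. We prove a matching lower bound for every spectrum. For sparse logistic regression with normalized samples, the rate is $O(1/N^4)$, independently of the numbers of samples and features.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization - Convex Programming

**General Terms:** Algorithms, Theory

**Keywords:** Logistic regression, $\ell_1$-ball constraint, adaptive line search, inscribed ellipsoids, oracle complexity

## 1. INTRODUCTION

Restricting the weights of a logistic model to an $\ell_1$-ball is a standard way to fit a classifier that uses few features. Each gradient of the loss requires a pass over the data, so it is natural to ask how many gradients are needed. Liu, Chen and Ye [11] applied Nesterov's method to this problem, with a line search whose step size can move in both directions. Their main theorem gives the rate $O(L/N^2)$. When a strong convexity parameter $\tilde\mu$ is known, it also gives a linear rate governed by $\sqrt{L/\tilde\mu}$.

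Three lines of work bear on that theorem. The first keeps its order of convergence. Line searches of the same kind were developed for composite objectives [3, 19], and the constants were optimized [9, 18, 22]. The second uses the shape of the $\ell_1$-ball, on which the lower bound is only of order $L/N^3$ [6]. Ouyang [17] attained this order for quadratics. Martínez-Rubio et al. [14] and Loginov et al. [13] attained it, up to logarithms, for all smooth convex functions. These are the results closest to ours. The third uses more of the Hessian than its norm. Conjugate gradients benefit from a decaying spectrum on quadratics [1]. Subspace search [12] and quasi-Newton updates [7] also give faster rates beyond quadratics, assuming a Lipschitz Hessian.

In this paper, we replace $L$ by a quantity $\Lambda_{cN}\le L$ that decreases with $N$ according to the spectrum of a matrix $H$ dominating the curvature. The objective need not be twice differentiable, and the algorithm knows nothing about $H$. The main result, Theorem 4, has the following consequences.

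- On an $\ell_1$-ball of radius $R$, the error is $O(\operatorname{tr}(H)R^2/N^4)$. For logistic regression with normalized samples, $\operatorname{tr}H\le1/2$. This gains two powers of $N$ over [11] and one over [13, 14].
- On any closed convex set, the error is $O(\operatorname{tr}(H)\|\mathbf x_0-\mathbf x^*\|^2/N^3)$. The distance need not be known.
- If $H$ has low rank, convergence is linear without strong convexity.
- The dependence on the spectrum is optimal among deterministic methods, even those that are given $H$.

These results count evaluations of the objective and its gradient. Our constants are large, and an iteration costs much more arithmetic than one of [11]. We make no claim about running time.

**Organization:** Section 2 describes the problem and its spectrum, and Section 3 recalls the known rates. Section 4 develops the line search and states the main theorem. Section 5 removes parameters and treats logistic regression, Section 6 gives the lower bound, and Section 7 concludes. The Appendix contains the proofs.

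## 2. SPARSE LOGISTIC REGRESSION

We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf x\|_W^2=\mathbf x^TW\mathbf x$, and $[t]_+=\max\{t,0\}$. The logarithm $\log$ has base 2, and $\log^+t=\log\max\{t,1\}\le t$. The constant $c>0$ and all constants hidden in $O(\cdot)$ are absolute.

### 2.1 The $\ell_1$-Ball Constrained Problem

Given samples $\mathbf a_i\in\mathbb R^{n-1}$ with labels $b_i\in\{-1,1\}$, and $\rho\ge0$, the problem of [11] is to minimize

$$g(\mathbf w,w_0)=\frac1m\sum_{i=1}^m\ln\left(1+e^{-b_i(\mathbf w^T\mathbf a_i+w_0)}\right)+\frac\rho2\|\mathbf w\|^2\quad\text{subject to }\|\mathbf w\|_1\le z. \tag{1}$$

More generally, we minimize a differentiable function $g:\mathbb R^n\to\mathbb R$ over a closed convex set $G$. We assume that a minimizer $\mathbf x^*$ exists, with value $g^*$, and that for some nonzero $H\succeq0$,

$$0\le g(\mathbf y)-g(\mathbf x)-\langle g'(\mathbf x),\mathbf y-\mathbf x\rangle\le\tfrac12\|\mathbf y-\mathbf x\|_H^2,\qquad\forall\,\mathbf x,\mathbf y\in\mathbb R^n. \tag{2}$$

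Every convex function with an $L$-Lipschitz gradient satisfies (2) with $H=LI$, so this adds no assumption to those of [11]. Our bounds hold for all valid $H$ at once. An *oracle call* returns $g$ and $g'$ at one point.

### 2.2 The Spectrum of the Curvature

Let $L=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. For $\nu,t>0$, define

$$D(\nu)=\sum_{i=1}^n\log^+\frac{\lambda_i}{\nu},\qquad \Lambda_t=\max_{1\le j\le n}\left(2^{-t}\lambda_1\cdots\lambda_j\right)^{1/j}. \tag{3}$$

The second expression is familiar from entropy numbers of diagonal operators [5]. Since $D(\nu)=\max_{0\le j\le n}\log(\lambda_1\cdots\lambda_j/\nu^j)$, we have $D(\Lambda_t)=t$, and $D(\nu)\le t$ exactly when $\nu\ge\Lambda_t$. The relations $D(L)=0$, $D(\nu)\le\operatorname{tr}(H)/\nu$ and $D(\nu)\le\operatorname{rank}(H)\log^+(L/\nu)$ therefore give

$$\Lambda_t\le\min\left\{L,\ \frac{\operatorname{tr}H}{t},\ L\,2^{-t/\operatorname{rank}H}\right\}. \tag{4}$$

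Adding $\rho I$ to $H$ increases $\Lambda_t$ by at most $\rho$, because $(\lambda+\rho)/(\nu+\rho)\le\max\{1,\lambda/\nu\}$.

For (1), put $\tilde{\mathbf a}_i=(\mathbf a_i,1)$. The second derivative of the logistic loss is at most $1/4$, so we may take $H=H_0+\rho I$ with $H_0=\frac1{4m}\sum_i\tilde{\mathbf a}_i\tilde{\mathbf a}_i^T$. If $\|\mathbf a_i\|\le1$ for all $i$, then $\operatorname{tr}H_0\le1/2$ and $\operatorname{rank}H_0\le m$. Hence

$$\Lambda_t\le\rho+\tfrac12\min\{1/t,\ 2^{-t/m}\}. \tag{5}$$

In contrast, $\lambda_1\ge1/4$ for this matrix.

## 3. NESTEROV'S METHOD AND ITS SUCCESSORS

Nesterov's method [16] takes a gradient step of size $1/L_k$ from a search point $\mathbf s_k$. This point lies between the current solution $\mathbf x_k$ and the minimizer $\mathbf v_k$ of a quadratic estimate function. The scheme of [11] doubles $L_k$ when a sufficient decrease test fails, and reduces it when the test passes by a wide margin.

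**THEOREM 1.** [11, Theorem 4] *Let $G=\mathbb R^n$, let $\tilde\mu\ge0$ be a known lower bound on the strong convexity parameter, and let $\gamma_0\ge\tilde\mu$. The scheme of [11] satisfies*

$$g(\mathbf x_N)-g^*\le\min\left\{\prod_{k=1}^N\Big(1-\sqrt{\tfrac{\tilde\mu}{L_k}}\Big),\ \Big(1+\tfrac12\sum_{k=1}^N\sqrt{\tfrac{\gamma_0}{L_k}}\Big)^{-2}\right\}\Big[g(\mathbf x_0)-g^*+\tfrac{\gamma_0}2\|\mathbf x_0-\mathbf x^*\|^2\Big].$$

Constraints are handled in [11] through the gradient mapping. On the $\ell_1$-ball, a better exponent is obtained by taking $\mathbf v_k$ to be a center of a localization set.

**THEOREM 2.** [13, Theorem 1] *On the $\ell_1$-ball of radius $R$ in $\mathbb R^n$, a deterministic method with $N$ oracle calls has error at most $2^{35}LR^2\ln(2N)\ln(2n)/N^3$ for every convex function with an $L$-Lipschitz gradient. If $n>N$, every deterministic method has worst-case error at least $LR^2/(16(N+1)^3)$.*

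We quote these theorems only for comparison. In the worst case, both charge one direction of high curvature as much as $n$ such directions. The scheme below distinguishes the two situations.

## 4. A SPECTRUM-ADAPTIVE LINE SEARCH SCHEME

The scheme has two parts. A failed line search test stretches the metric in one direction, so the scalar $L_k$ can later fall far below $L$. The points $\mathbf v_k$ are chosen by a rule that pays only the log-determinant of the resulting metric. We describe this rule first.

### 4.1 Sequence of Centers

For an ellipsoid $E(\mathbf o,S)=\{\mathbf o+S\boldsymbol\zeta:\|\boldsymbol\zeta\|\le1\}$ in $\mathbb R^d$, with $S$ nonsingular, let

$$\Psi(E)=\sum_{i=1}^d(o_i-1)-\ln|\det S|.$$

If $E\subseteq\mathbb R^d_+$, then row $i$ of $S$ has norm at most $o_i$. Hadamard's inequality gives $\Psi(E)\ge\sum_i(o_i-1-\ln o_i)\ge0$.

*Definition 1.* Fix $\mathbf x_0\in\mathbb R^n$ and $\sigma>0$. Vectors $\mathbf h_1,\mathbf h_2,\ldots\in\mathbb R^n$, called *cuts*, arrive one at a time, and each may depend on the earlier centers. For $\boldsymbol\theta=(\boldsymbol\theta^+,\boldsymbol\theta^-,\xi_1,\dots,\xi_t)\in\mathbb R^{2n+t}$, put $X(\boldsymbol\theta)=\mathbf x_0+\sigma(\boldsymbol\theta^+-\boldsymbol\theta^-)$. After $t$ cuts, let

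$$P_t=\left\{\boldsymbol\theta\ge0:\ \langle\mathbf h_j,X(\boldsymbol\theta)-\mathbf v^{j-1}\rangle\le\xi_j-1\ \text{ for } j\le t\right\},\qquad\Psi_t^*=\inf_{E\subseteq P_t}\Psi(E).$$

Choose $E(\mathbf o_t,S_t)\subseteq P_t$ with $\Psi\le\Psi^*_t+1/60$. The $t$-th *center* is $\mathbf v^t=X(\mathbf o_t)$. For $t=0$ we choose $E(\mathbf 1,I)$, so that $\Psi_0^*=0$ and $\mathbf v^0=\mathbf x_0$.

The set $P_t$ has interior points, since the $\xi_j$ can be taken large. With $S$ symmetric positive definite, minimizing $\Psi$ is a convex program with $2(n+t)$ second-order cone constraints.

Without its linear term, $\Psi$ is the potential of the method of inscribed ellipsoids [21]. Regularizers were combined with volumes in [2], and giving each cut its own slack coordinate is a device from the analysis of the perceptron [4]. The next lemma is a form of the volume inequality of [8, 21]. We prove it because we need the location of the center.

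**LEMMA 1.** *Let $E,E'$ be ellipsoids such that the center of $E$ is not in the interior of $E'$. Their convex hull contains an ellipsoid $E''$, centered at the midpoint of their centers, with $(\operatorname{vol}E'')^2\ge\frac98\operatorname{vol}E\operatorname{vol}E'$.*

The following bound takes the place of the estimate sequence.

**THEOREM 3.** *For all $t\ge0$, $\mathbf u\in\mathbb R^n$, $p\in[1,2]$ and $W\succeq I$,*

$$\frac t{10}\le\frac{\|\mathbf u-\mathbf x_0\|_p^p}{\sigma^p}+\frac12\ln\det W+\sum_{j=1}^t\Big[1+\langle\mathbf h_j,\mathbf u-\mathbf v^{j-1}\rangle+\sqrt5\,\sigma\|\mathbf h_j\|_{W^{-1}}\Big]_+. \tag{6}$$

The matrix $W$ does not enter Definition 1, so it can be chosen after the run.

### 4.2 Proposed Line Search Scheme

Algorithm 1 has three kinds of iteration. A *dilation* follows a failed test and stretches the metric along a gradient difference, as in Shor's $r$-algorithm [20]. A *descent* lowers the objective appreciably. A *cut* moves the center. The alternative between descending and cutting also underlies [13, 14].

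---

**Algorithm 1** A Spectrum-Adaptive Line Search Scheme

**Input:** $\mathbf x_0\in G$, $L_0>0$, $R>0$, $p\in[1,2]$, an integer $M\ge1$

**Output:** $\mathbf x_N$

Set $N=200M$, $\sigma=RM^{-1/p}$, $W_0=I$, $\alpha_0=1$ and $\mathbf v_0=\mathbf x_0$. For $k=0,\dots,N-1$, perform the following steps. Quantities that are not updated keep their values.

1. Set $\mathbf s_k=(1-\alpha_k)\mathbf x_k+\alpha_k\mathbf v_k$ and $\delta_k=\frac52\alpha_kL_k\sigma^2$.
2. Compute $\mathbf y_k=\arg\min_{\mathbf y\in G}\{\langle g'(\mathbf s_k),\mathbf y\rangle+\frac{L_k}2\|\mathbf y-\mathbf s_k\|_{W_k}^2\}$. Let $\mathbf x_{k+1}$ be whichever of $\mathbf x_k,\mathbf y_k$ has the smaller objective value.
3. *(Dilation)* If
$$g(\mathbf y_k)>g(\mathbf s_k)+\langle g'(\mathbf s_k),\mathbf y_k-\mathbf s_k\rangle+\tfrac{L_k}2\|\mathbf y_k-\mathbf s_k\|_{W_k}^2,$$
put $\mathbf q_k=g'(\mathbf y_k)-g'(\mathbf s_k)$ and set
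$$W_{k+1}=W_k+\frac{\mathbf q_k\mathbf q_k^T}{\mathbf q_k^TW_k^{-1}\mathbf q_k},\qquad L_{k+1}=2L_k,\qquad\alpha_{k+1}=\alpha_k/2.$$
4. *(Descent)* Otherwise, if $(1-\alpha_k)(g(\mathbf x_k)-g(\mathbf y_k))>\alpha_k\delta_k$, set $\alpha_{k+1}=2\alpha_k$.
5. *(Cut)* Otherwise, pass the cut $L_kW_k(\mathbf s_k-\mathbf y_k)/\delta_k$ to Definition 1, let $\mathbf v_{k+1}$ be the new center, and set $\alpha_{k+1}=\alpha_k/2$.
6. In all three cases, halve $L_{k+1}$ if 20 divides $k+1$.

---

Each iteration makes two oracle calls. As in [11], the points $\mathbf x_k$ are feasible, while the search points need not be. A descent is impossible when $\alpha_k=1$, so $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ throughout.

The first of the next two lemmas bounds the terms of the sum in (6). Its inequality (7) is the usual property of the gradient mapping [16].

**LEMMA 2.** *Let $\mathbf d_k=L_kW_k(\mathbf s_k-\mathbf y_k)$ and $\mathbf u\in G$. If iteration $k$ is not a dilation, then*

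$$g(\mathbf u)\ge g(\mathbf y_k)+\langle\mathbf d_k,\mathbf u-\mathbf s_k\rangle+\tfrac{L_k}2\|\mathbf y_k-\mathbf s_k\|^2_{W_k}. \tag{7}$$

*If it is a cut, then*

$$\langle\mathbf d_k,\mathbf u-\mathbf v_k\rangle+\sqrt5\,\sigma\|\mathbf d_k\|_{W_k^{-1}}\le2\delta_k-\big(g(\mathbf x_{k+1})-g(\mathbf u)\big). \tag{8}$$

The second shows that the test rarely fails while $L_k$ exceeds the bulk of the spectrum. Similar determinant counts are used in online ellipsoidal approximation [23].

**LEMMA 3.** *Every dilation is well defined and doubles $\det W_k$. We have $L_k\le\max\{L_0,2L\}$ for all $k$. For every $\nu>0$, at most $2D(\nu)$ dilations have $L_k>6\nu$.*

Let $L_{\max}=\max_{k\le N}L_k$. For $\ell>0$, define

$$B(\ell)=1+\#\{k<N:L_k>\ell\}+\log^+\frac{L_{\max}}{\ell}+\log\frac{L_{\max}}{L_0}.$$

This quantity is nonincreasing in $\ell$ and can be computed from the run. Our main result is the following.

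**THEOREM 4.** *Run Algorithm 1, and let $\mathbf u\in G$ satisfy $\|\mathbf u-\mathbf x_0\|_p\le R$.*

*(i) For every $\ell>0$ with $B(\ell)\le M$,*

$$g(\mathbf x_N)-g(\mathbf u)\le\frac{300\,\ell R^2}{M^{1+2/p}}. \tag{9}$$

*(ii) For every $H$ satisfying (2) and every $\nu>0$,*

$$B(12\nu)\le22+41D(\nu)+21\log^+(L_0/\nu)+\log^+(L/L_0). \tag{10}$$

*(iii) Consequently, if $M\ge44+42|\log(L_0/L)|$, then after $N=200M$ iterations*

$$g(\mathbf x_N)-g(\mathbf u)\le\frac{3600\,\Lambda_{M/124}\,R^2}{M^{1+2/p}}. \tag{11}$$

We now compare this with the earlier schemes. Like Theorem 1, part (i) is stated in terms of the values $L_k$ met during the run. The trajectories differ, so these two bounds cannot be compared term by term. The guaranteed rates can be compared through (4). For $p=2$, the order of (11) is never worse than $LR^2/N^2$. For $p=1$, it is never worse than $LR^2/N^3$, which is Theorem 2 without its logarithms. In both cases (11) contains the further factor $\Lambda_{cN}/L$, which decays polynomially for bounded trace and exponentially for bounded rank.

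The scheme also differs from multidimensional backtracking [10]. That method searches for a diagonal preconditioner, and its rate depends on the resulting condition number.

## 5. THE PROPOSED APPROACH

### 5.1 Stopping Rule, Unknown Distance and Strong Convexity

Part (i) of Theorem 4 supplies a stopping rule. Given $\gamma>0$, run Algorithm 1 with $L_0=\gamma$ for $M=1,2,4,\dots$, until $B(\gamma M^{1+2/p}/300)\le M$.

**COROLLARY 1.** *This procedure returns $\mathbf x\in G$ such that $g(\mathbf x)\le g(\mathbf u)+\gamma R^2$ for all $\mathbf u\in G$ with $\|\mathbf u-\mathbf x_0\|_p\le R$. It makes $O(T_p(\gamma))$ oracle calls, where*

$$T_p(\gamma)=\inf_{\nu>0}\left\{1+\Big(\frac\nu\gamma\Big)^{p/(p+2)}+\sum_{i=1}^n\log^+\frac{\lambda_i}\nu\right\}. \tag{12}$$

The method thus behaves as if the Lipschitz constant were $\nu$, and pays a logarithm for each larger eigenvalue.

Theorem 1 needs no bound on the distance to a solution, and it includes a linear rate. Both features carry over. Write $\|H\|_{S_r}=(\sum_i\lambda_i^r)^{1/r}$, so that $\|H\|_{S_1}=\operatorname{tr}H$ and $\|H\|_{S_\infty}=L$.

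**COROLLARY 2.** *(i) There are an absolute constant $C$ and a method with inputs $\mathbf x_0$, $L_0$ and $p$ only, whose output $\mathbf x$ after any number $N\ge C(1+|\log(L_0/L)|)$ of oracle calls satisfies*

$$g(\mathbf x)-g^*\le C\min_{1\le r\le\infty}\frac{\|H\|_{S_r}\|\mathbf x_0-\mathbf x^*\|_p^2}{N^{1+2/p+1/r}}.$$

*(ii) Suppose that $g$ is $\tilde\mu$-strongly convex, and that $\tilde\mu>0$ and $R\ge\|\mathbf x_0-\mathbf x^*\|$ are known. One may take $R=\|g'(\mathbf x_0)\|/\tilde\mu$. Then error $\varepsilon$ is reached in $O\big(T_2(\tilde\mu)\log(2+\tilde\mu R^2/\varepsilon)\big)$ calls.*

The choices $p=2$, $r=\infty$ in (i) and $\nu=L$ in (12) recover the two worst-case orders of Theorem 1. Alternating the calls of the two methods gives both bounds at once.

### 5.2 Application to Logistic Regression

**COROLLARY 3.** *In (1), let $\|\mathbf a_i\|\le1$, and let the two classes have $m_+,m_-\ge1$ samples. Run Algorithm 1 from $\mathbf x_0=(\mathbf 0,\ln(m_+/m_-))$ with $p=1$, $R=2z$ and $L_0=\rho+1/2$. For $M\ge86$,*

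$$g(\mathbf x_N)-g^*=O\!\left(\frac{z^2}{N^3}\Big(\rho+\min\Big\{\frac1N,\ 2^{-cN/m}\Big\}\Big)\right).$$

*In particular, the error is $O(z^2/N^4)$ when $\rho=0$. If $0<\rho\le1$ and the intercept is omitted or penalized like the other weights, then Corollary 2(ii) applies with $T_2(\rho)=O(\rho^{-1/3})$.*

In the last case, the corresponding worst-case factor in Theorem 1 is $\rho^{-1/2}$.

## 6. OPTIMALITY

Apart from its absolute constants, (11) cannot be improved for any spectrum.

**THEOREM 5.** *Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$, let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $G=\{\mathbf x:\|\mathbf x\|_p\le R\}$. For every deterministic method that makes $N$ oracle calls anywhere in $\mathbb R^n$, there is a function $g$ satisfying (2) on which its output $\hat{\mathbf x}$ has*

$$g(\hat{\mathbf x})-g^*\ge\frac{\Lambda_{8(N+1)}R^2}{18\,(N+1)^{1+2/p}}.$$

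The proof combines the bisection adversary of Nemirovsky and Yudin [15] with local smoothing as in [6]. The number of bisections in each coordinate is set by its eigenvalue.

For example, take $N+1$ eigenvalues equal to $1/(N+1)$ and the rest zero. Then $\Lambda_{8(N+1)}=2^{-8}/(N+1)$, so $N^{-4}$ is the exact dimension-free rate on the $\ell_1$-ball when $\operatorname{tr}H\le1$. The lower bound concerns the class (2); the hard functions are not logistic losses.

## 7. CONCLUSION

We have given a line search for accelerated minimization whose guarantee depends on the full spectrum of an unknown curvature bound, and we have shown that this dependence is optimal for deterministic methods. For $\ell_1$-ball constrained logistic regression with normalized samples, it needs $O(1+(z^2/\varepsilon)^{1/4})$ gradients. Its main cost is the computation of the centers. Whether much cheaper centers can satisfy Theorem 3 remains open.

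## 8. REFERENCES

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

[2] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

[3] L. Calatroni and A. Chambolle. Backtracking strategies for accelerated descent methods with smooth composite objectives. *SIAM Journal on Optimization*, 29, 2019.

[4] Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37, 1999.

[5] Y. Gordon, H. König, and C. Schütt. Geometric and probabilistic estimates for entropy and approximation numbers of operators. *Journal of Approximation Theory*, 49, 1987.

[6] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

[7] R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. In *NeurIPS*, 2023.

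[8] L. G. Khachiyan. An inequality for the volume of inscribed ellipsoids. *Discrete & Computational Geometry*, 5, 1990.

[9] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 159, 2016.

[10] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. In *NeurIPS*, 2023.

[11] J. Liu, J. Chen, and J. Ye. Large-scale sparse logistic regression. In *KDD*, 2009.

[12] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

[13] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[14] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

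[15] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2003.

[17] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

[18] C. Park and E. K. Ryu. Optimal first-order algorithms as a function of inequalities. *Journal of Machine Learning Research*, 25, 2024.

[19] K. Scheinberg, D. Goldfarb, and X. Bai. Fast first-order methods for composite convex optimization with backtracking. *Foundations of Computational Mathematics*, 14, 2014.

[20] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[21] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37, 1988.

[22] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

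## APPENDIX

**Proof of Lemma 1:** The statement is affinely invariant. We may therefore take $E'=E(-\mathbf b/2,I)$ and $E=E(\mathbf b/2,S)$, with $S$ symmetric positive definite and $\|\mathbf b\|\ge1$. Writing $t=\langle\mathbf a,\mathbf b\rangle/2$, the support function of the convex hull is

$$\eta(\mathbf a)=\max\{\|S\mathbf a\|+t,\ \|\mathbf a\|-t\}.$$

Averaging the two terms gives $\eta(\mathbf a)\ge\|\frac12(I+S)\mathbf a\|$. Multiplying $\eta-t\ge\|S\mathbf a\|$ by $\eta+t\ge\|\mathbf a\|$ gives

$$\eta(\mathbf a)^2\ge t^2+\|S\mathbf a\|\|\mathbf a\|\ge\mathbf a^T\big(S+\tfrac14\mathbf b\mathbf b^T\big)\mathbf a.$$

The hull thus contains both $E(\mathbf 0,\frac12(I+S))$ and $E(\mathbf 0,(S+\frac14\mathbf b\mathbf b^T)^{1/2})$.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S$. The squared volumes of these two ellipsoids, divided by $\operatorname{vol}E\operatorname{vol}E'$, are

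$$\prod_i\frac{(1+s_i)^2}{4s_i}\ge\frac{(1+s_1)^2}{4s_1}\qquad\text{and}\qquad1+\tfrac14\mathbf b^TS^{-1}\mathbf b\ge1+\frac1{4s_1}.$$

The first is at least $9/8$ if $s_1\ge2$, and the second is at least $9/8$ if $s_1\le2$. $\square$

**Proof of Theorem 3:** We show that $\Psi_t^*$ lies between the two sides of (6).

*Lower bound.* Let $Q=P_t\times\mathbb R_+$. We first claim that every ellipsoid $E(\mathbf o,S)\subseteq Q$ has $\Psi\ge\Psi_t^*$. Split $\Sigma=SS^T$ into its leading block $\Sigma_{11}$ and its last diagonal entry $\Sigma_{22}$. Then

$$\det\Sigma\le\Sigma_{22}\det\Sigma_{11},\qquad\sqrt{\Sigma_{22}}\le o_{\rm last}.$$

Dropping the last coordinate gives an ellipsoid in $P_t$ with matrix $\Sigma_{11}^{1/2}$. Since $o_{\rm last}-1-\ln o_{\rm last}\ge0$, its potential is no larger, which proves the claim.

Now let $E=E((\mathbf o_t,1),\operatorname{diag}(S_t,1))$. It lies in $Q$, and $\Psi(E)\le\Psi_t^*+1/60$. Its center satisfies constraint $t+1$ with equality, so it is not interior to any ellipsoid $E'\subseteq P_{t+1}\subseteq Q$. Lemma 1 gives $E''\subseteq Q$ with

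$$\Psi_t^*\le\Psi(E'')\le\tfrac12\Psi(E)+\tfrac12\Psi(E')-\tfrac12\ln\tfrac98.$$

Hence $\Psi(E')\ge\Psi_t^*+\ln\frac98-\frac1{60}\ge\Psi_t^*+\frac1{10}$. Taking the infimum over $E'$ and using induction, we obtain $\Psi_t^*\ge t/10$.

*Upper bound.* Let $\boldsymbol\tau=(\mathbf u-\mathbf x_0)/\sigma$, and define $\mathbf o=(\mathbf o^+,\mathbf o^-)\in\mathbb R^{2n}$ by $o_i^\pm=1+[\pm\tau_i]_+$. Let $S$ be diagonal with entries $\min\{o_i^\pm,2\}$, and let $A=[I,\,-I]S$. One of $o_i^+,o_i^-$ equals 1 for each $i$, so $AA^T\preceq5I$. Put

$$K=\big(I+\tfrac15A^T(W-I)A\big)^{-1/2}\preceq I.$$

Since $A^TWA\preceq5K^{-2}$, we have $\|AK\boldsymbol\zeta\|_W\le\sqrt5\|\boldsymbol\zeta\|$. Moreover,

$$\det K^{-2}=\det\big(I+\tfrac15(W-I)^{1/2}AA^T(W-I)^{1/2}\big)\le\det W.$$

Let $\eta_j$ be the $j$-th term of the sum in (6), and consider the ellipsoid

$$E_{\mathbf u}=E\big((\mathbf o,1+\eta_1,\dots,1+\eta_t),\ \operatorname{diag}(SK,I)\big).$$

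Let $\boldsymbol\theta\in E_{\mathbf u}$. Its first $2n$ coordinates are $\mathbf o+SK\boldsymbol\zeta$ with $\|\boldsymbol\zeta\|\le1$. They are nonnegative because $\|K\boldsymbol\zeta\|\le1$. Also $\xi_j\ge\eta_j\ge0$ and $X(\boldsymbol\theta)=\mathbf u+\sigma AK\boldsymbol\zeta$. Therefore

$$\langle\mathbf h_j,X(\boldsymbol\theta)-\mathbf v^{j-1}\rangle\le\langle\mathbf h_j,\mathbf u-\mathbf v^{j-1}\rangle+\sqrt5\,\sigma\|\mathbf h_j\|_{W^{-1}}\le\eta_j-1\le\xi_j-1.$$

Thus $E_{\mathbf u}\subseteq P_t$, and

$$\Psi_t^*\le\Psi(E_{\mathbf u})\le\sum_{i=1}^n\big(|\tau_i|-\ln\min\{1+|\tau_i|,2\}\big)+\tfrac12\ln\det W+\sum_{j=1}^t\eta_j.$$

The $i$-th term of the first sum is at most $\tau_i^2/2$ if $|\tau_i|\le1$, and at most $|\tau_i|$ otherwise. In both cases it is at most $|\tau_i|^p$. $\square$

**Proof of Lemma 2:** Drop the index $k$, and let $\pi=\frac{L_k}2\|\mathbf y-\mathbf s\|_W^2$. Optimality in Step 2 gives $\langle g'(\mathbf s)-\mathbf d,\mathbf u-\mathbf y\rangle\ge0$. Using convexity, and then the fact that the inequality in Step 3 is false,

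$$g(\mathbf u)\ge g(\mathbf s)+\langle g'(\mathbf s),\mathbf y-\mathbf s\rangle+\langle\mathbf d,\mathbf u-\mathbf y\rangle\ge g(\mathbf y)-\pi+\langle\mathbf d,\mathbf u-\mathbf y\rangle.$$

Since $\langle\mathbf d,\mathbf s-\mathbf y\rangle=2\pi$, this is (7).

Apply (7) at $\mathbf x$ and at $\mathbf u$, with weights $1-\alpha$ and $\alpha$. Because $(1-\alpha)\mathbf x+\alpha\mathbf u-\mathbf s=\alpha(\mathbf u-\mathbf v)$, we obtain

$$\langle\mathbf d,\mathbf u-\mathbf v\rangle\le\frac{1-\alpha}\alpha\big(g(\mathbf x)-g(\mathbf y)\big)-\big(g(\mathbf y)-g(\mathbf u)\big)-\frac\pi\alpha.$$

In a cut, the first term on the right is at most $\delta$. We also have

$$\sqrt5\,\sigma\|\mathbf d\|_{W^{-1}}=\sqrt{10L_k\sigma^2\pi}=2\sqrt{\delta\pi/\alpha}\le\delta+\pi/\alpha.$$

Adding the last two displays and using $g(\mathbf y_k)\ge g(\mathbf x_{k+1})$ proves (8). $\square$

**Proof of Lemma 3:** Consider a dilation, and put $\mathbf b=\mathbf y_k-\mathbf s_k$. By convexity and Step 3,

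$$\langle\mathbf q_k,\mathbf b\rangle\ge g(\mathbf y_k)-g(\mathbf s_k)-\langle g'(\mathbf s_k),\mathbf b\rangle>\tfrac{L_k}2\|\mathbf b\|^2_{W_k}. \tag{13}$$

In particular $\mathbf q_k\ne\mathbf 0$. With $\bar{\mathbf q}_k=\mathbf q_k/\|\mathbf q_k\|_{W_k^{-1}}$, the update adds $\bar{\mathbf q}_k\bar{\mathbf q}_k^T$. It multiplies the determinant by $1+\|\bar{\mathbf q}_k\|^2_{W_k^{-1}}=2$. Since $W_k\succeq I$, (2) and (13) imply $L_k<L$. Only dilations increase $L_k$, so $L_k\le\max\{L_0,2L\}$ throughout.

Let $V$ have the eigenvectors of $H$ and the eigenvalues $\max\{1,\lambda_i/\nu\}$. Then $V\succeq I$, $\nu V\succeq H$ and $\log\det V=D(\nu)$.

A convex function on $\mathbb R^n$ satisfying (2) with the identity matrix has $\|g'(\mathbf y)-g'(\mathbf x)\|^2\le\langle g'(\mathbf y)-g'(\mathbf x),\mathbf y-\mathbf x\rangle$ [16, Theorem 2.1.5]. After a linear change of variables, this gives $\|\mathbf q_k\|^2_{V^{-1}}\le\nu\langle\mathbf q_k,\mathbf b\rangle$. By Cauchy–Schwarz and (13),

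$$\|\mathbf q_k\|^2_{W_k^{-1}}\ge\frac{\langle\mathbf q_k,\mathbf b\rangle^2}{\|\mathbf b\|_{W_k}^2}>\frac{L_k}2\langle\mathbf q_k,\mathbf b\rangle\ge\frac{L_k}{2\nu}\|\mathbf q_k\|^2_{V^{-1}}.$$

Let $J$ be the set of dilations with $L_k>6\nu$. For $k\in J$ we have shown $\|\bar{\mathbf q}_k\|_{V^{-1}}^2<1/3$.

Form $W'=I+\sum_{k\in J}\bar{\mathbf q}_k\bar{\mathbf q}_k^T$ by adding the terms in order. The partial sum before term $k$ is at most $W_k$, so each term at least doubles the determinant. Using $\ln s\le s-1$ for the eigenvalues of $V^{-1}W'$, and $\operatorname{tr}V^{-1}\le n$, we get

$$\big(|J|-D(\nu)\big)\ln2\le\ln\det(V^{-1}W')\le\operatorname{tr}(V^{-1}W')-n\le|J|/3.$$

Since $3\ln2>2$, it follows that $|J|\le2D(\nu)$. $\square$

**Proof of Theorem 4:** *Part (i).* Let $e_k=g(\mathbf x_k)-g(\mathbf u)$. This sequence is nonincreasing, and we may assume $e_N>0$. Put $Y=\ell\sigma^2/e_N$. We must show $Y\ge M/300$.

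Let $N_{\rm dil}$ and $N_{\rm cut}$ count the dilations and the cuts. Each of them halves $\alpha_k$, and each descent doubles it. Since $\alpha_N\le1=\alpha_0$,

$$N\le2(N_{\rm dil}+N_{\rm cut}).$$

The updates of $L_k$ give

$$N_{\rm dil}=\lfloor N/20\rfloor+\log(L_N/L_0)\le N/20+\log(L_{\max}/L_0).$$

Call a cut at iteration $k$ *costly* if $\delta_k>e_{k+1}/3$, and let $Z$ be the number of costly cuts. Apply Theorem 3 with $W=W_N$. Since $W_N\succeq W_k$, (8) bounds the term belonging to iteration $k$ by $[3-e_{k+1}/\delta_k]_+$. This is at most 3 for a costly cut and zero for any other. Also $\|\mathbf u-\mathbf x_0\|_p^p/\sigma^p\le M$ and $\det W_N=2^{N_{\rm dil}}$. Hence

$$N_{\rm cut}\le10M+(5\ln2)N_{\rm dil}+30Z.$$

It follows that $N\le20M+9N_{\rm dil}+60Z$. Substituting the bound on $N_{\rm dil}$, we obtain

$$N\le40M+18\log(L_{\max}/L_0)+120Z. \tag{14}$$

It remains to bound $Z$. All $\delta_k$ belong to $\delta_02^{\mathbb Z}$. A dilation does not increase $\delta_k$, a cut at least halves it, and a descent at most doubles it.

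At costly cuts, $\delta_k$ lies in $(e_N/3,\frac52L_{\max}\sigma^2]$. The number of distinct values it takes there is therefore at most

$$1+\log^+\frac{15L_{\max}\sigma^2}{2e_N}\le1+\log^+\frac{L_{\max}}\ell+\frac{15}2Y. \tag{15}$$

Fix one such value $\delta$, and let $k<k'$ be consecutive costly cuts with that value. Since $\delta_{k+1}\le\delta/2$ and $\delta_{k'}=\delta$, some iteration $j$ with $k<j<k'$ has $\delta_j=\delta/2$ and $\delta_{j+1}=\delta$. This iteration is a descent, and

$$\delta_j>e_{k+1}/6\ge e_j/6.$$

Different pairs $(k,k')$ give different $j$, because they have either different values $\delta$ or disjoint intervals. So $Z$ is at most (15) plus the number of descents with $\delta_j>e_j/6$.

For such a descent with $L_j\le\ell$, Step 4 gives

$$e_j-e_{j+1}>\alpha_j\delta_j=\frac{2\delta_j^2}{5L_j\sigma^2}>\frac{e_j^2}{90\,\ell\sigma^2},\qquad\text{and hence}\qquad\frac1{e_{j+1}}-\frac1{e_j}>\frac1{90\,\ell\sigma^2}.$$

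The sequence $1/e_k$ is positive and nondecreasing, so there are at most $90Y$ of these descents. The remaining ones have $L_j>\ell$. Therefore

$$Z\le100Y+1+\log^+(L_{\max}/\ell)+\#\{k<N:L_k>\ell\}.$$

Substituting into (14) and using $B(\ell)\le M$, we get

$$200M=N\le40M+120B(\ell)+12000Y\le160M+12000Y.$$

Thus $Y\ge M/300$. Since $\sigma^2=R^2M^{-2/p}$, this is (9).

*Part (ii).* Follow the nonnegative integer $\lceil\log^+(L_k/(12\nu))\rceil$ through the individual doublings and halvings. It starts at no more than $\log^+(L_0/\nu)$. It increases, by one, only at dilations with $L_k>6\nu$. It decreases by one whenever a value above $12\nu$ is halved. By Lemma 3, there are at most $2D(\nu)+\log^+(L_0/\nu)$ such halvings.

Divide the iterations into consecutive blocks of 20. Within a block, $L_k$ does not decrease until the final halving. Every complete block containing a value $L_k>12\nu$ therefore ends with one of the halvings just counted. Hence

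$$\#\{k<N:L_k>12\nu\}\le20\big(2D(\nu)+\log^+(L_0/\nu)+1\big).$$

From $L_{\max}\le\max\{L_0,2L\}$ and $\log^+(L/\nu)\le D(\nu)$, we also have

$$\log^+\frac{L_{\max}}{12\nu}\le\log^+\frac{L_0}\nu+D(\nu),\qquad\log\frac{L_{\max}}{L_0}\le1+\log^+\frac L{L_0}.$$

Adding these three bounds proves (10).

*Part (iii).* Since $\log^+(L_0/\nu)\le\log^+(L_0/L)+D(\nu)$, (10) gives

$$B(12\nu)\le22+21|\log(L_0/L)|+62D(\nu).$$

For $\nu=\Lambda_{M/124}$, the right side is at most $M/2+M/2$. Apply (9) with $\ell=12\nu$. $\square$

**Proof of Corollary 1:** The accuracy follows from (9). Replacing a value $\nu<\gamma$ by $\gamma$ increases the expression in (12) by at most 1, so we may assume $\nu\ge\gamma$. With $L_0=\gamma$, (10) gives

$$B(12\nu)\le22+42D(\nu)+\log(\nu/\gamma).$$

The procedure therefore stops once $M$ is at least both this number and $(3600\nu/\gamma)^{p/(p+2)}$. We have $\log(\nu/\gamma)\le3(\nu/\gamma)^{p/(p+2)}$, and the costs of the runs form a geometric series. The total is $O(T_p(\gamma))$. $\square$

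**Proof of Corollary 2:** *Part (i).* Let $R_*=\|\mathbf x_0-\mathbf x^*\|_p$, let $G_t=\{\mathbf u\in G:\|\mathbf u-\mathbf x_0\|_p\le t\}$, and let $\varphi(t)=\min_{G_t}g$. The function $\varphi$ is convex and nonincreasing. We maintain the best feasible point $\mathbf x$ found so far, and numbers $\gamma,\varrho$ such that

$$\varrho\le2R_*,\qquad g(\mathbf x)\le\varphi(t)+\gamma\varrho t\quad\text{for all }t\ge\varrho. \tag{16}$$

Taking $t=2R_*$ shows that (16) implies $g(\mathbf x)-g^*\le4\gamma R_*^2$.

To start, take a Euclidean projected gradient step from $\mathbf x_0$ with step size $1/\gamma$. Double $\gamma$ from $L_0$ until the inequality in Step 3, with $W=I$, is false. This costs $O(\omega)$ calls, where $\omega=1+|\log(L_0/L)|$, and ends with $\gamma\le\max\{L_0,2L\}$. Let $\mathbf x$ be the resulting point and $\varrho=\|\mathbf x-\mathbf x_0\|$. By (7),

$$g(\mathbf u)\ge g(\mathbf x)-\gamma\varrho\|\mathbf u-\mathbf x_0\|_p+\tfrac12\gamma\varrho^2\qquad\text{for all }\mathbf u\in G.$$

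If $\varrho=0$, then $\mathbf x$ is optimal. Otherwise (16) holds, its first part following from the choice $\mathbf u=\mathbf x^*$.

In each round, use Corollary 1 to minimize $g$ over $G_\varrho$ and over $G_{2\varrho}$ to accuracy $\eta=\gamma\varrho^2/4$. Call the resulting values $U_1$ and $U_2$.

- If $U_2<U_1-\eta$, then $g^*<\varphi(\varrho)$, so $R_*>\varrho$. Replace $(\gamma,\varrho)$ by $(\gamma/2,2\varrho)$. This preserves (16).
- Otherwise $\varphi(\varrho)-\varphi(2\varrho)\le U_1-U_2+\eta\le2\eta$. For $t\ge\varrho$, convexity and monotonicity give
$$U_2\le\varphi(2\varrho)+\eta\le\varphi(t)+\eta+2\eta[t-2\varrho]_+/\varrho\le\varphi(t)+\tfrac12\gamma\varrho t.$$
Replace $\gamma$ by $\gamma/2$. This also preserves (16).

To count the calls, fix $r$, and put $s=\|H\|_{S_r}$ and $\beta=1+2/p+1/r\in[2,4]$. In (12), choose $\nu=st^{-1/r}$ with $t=(s/\gamma)^{1/\beta}$. For finite $r$ we have $D(\nu)\le(s/\nu)^r=t$, and for $r=\infty$ we have $D(\nu)=0$. Thus

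$$T_p(\gamma)\le1+2(s/\gamma)^{1/\beta}.$$

The parameter $\gamma$ is halved in every round. Before the round with parameter $\gamma$, there are at most $\omega+\log^+(s/\gamma)$ rounds. The total cost up to the end of that round is therefore $O(\omega+(s/\gamma)^{1/\beta})$. If this round is in progress after $N\ge C\omega$ calls, with $C$ large enough, then $\gamma=O(s/N^\beta)$. The method does not depend on $r$, so the bound holds for all $r$.

*Part (ii).* Apply Corollary 1 with $p=2$ and $\gamma=\tilde\mu/8$. Its output satisfies

$$\tfrac{\tilde\mu}2\|\mathbf x-\mathbf x^*\|^2\le g(\mathbf x)-g^*\le\tilde\mu R^2/8.$$

We can therefore restart from $\mathbf x$ with radius $R/2$. Each restart costs $O(T_2(\tilde\mu))$ calls and divides the error bound by 4. The stated initial radius is valid because

$$\tilde\mu\|\mathbf x_0-\mathbf x^*\|^2\le\langle g'(\mathbf x_0)-g'(\mathbf x^*),\mathbf x_0-\mathbf x^*\rangle\le\langle g'(\mathbf x_0),\mathbf x_0-\mathbf x^*\rangle.\qquad\square$$

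**Proof of Corollary 3:** A minimizer $(\mathbf w^*,w_0^*)$ exists because both classes occur. Optimality in the intercept says that the average of $(1+e^{-\mathbf a_i^T\mathbf w^*-w_0^*})^{-1}$ over the samples is $m_+/m$. Since $|\mathbf a_i^T\mathbf w^*|\le z$, monotonicity gives $|w_0^*-\ln(m_+/m_-)|\le z$. Thus $\|\mathbf x^*-\mathbf x_0\|_1\le2z$.

For the matrix $H$ of Section 2.2, $\rho+\frac14\le L\le\rho+\frac12$, so $|\log(L_0/L)|\le1$. The first claim now follows from (11) and (5).

For the last claim, the objective is $\rho$-strongly convex, and (5) remains valid. In (12), take $\nu=\rho+\rho^{1/3}$. Then $D(\nu)\le\frac12\rho^{-1/3}$ and $\sqrt{\nu/\rho}\le\sqrt2\,\rho^{-1/3}$. $\square$

**Proof of Theorem 5:** Put $T=N+1$, $\nu=\Lambda_{8T}$, $a=RT^{-1/p}$ and $\chi=1/(3T)$. Denote the queries by $\mathbf x^1,\dots,\mathbf x^N$, and treat the output as a last query $\mathbf x^T$.

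*Parameters.* We have

$$\sum_{i:\,\lambda_i\ge\nu}\Big(1+\big\lfloor\tfrac18\log(\lambda_i/\nu)\big\rfloor\Big)\ge D(\nu)/8=T.$$

Hence there are integers $n_i\ge0$ with $\sum_in_i=T$ and with $256^{n_i-1}\le\lambda_i/\nu$ whenever $n_i\ge1$. For $0\le l<n_i$, let

$$h_{i,l}=3a\,4^{l-n_i},\qquad\beta_{i,l}=16^l/h_{i,l}.$$

Then $\beta_{i,l-1}=\beta_{i,l}/4$, and geometric sums give

$$\sum_lh_{i,l}\le a,\qquad\sum_{l'<l}h_{i,l'}\le\frac{h_{i,l}}3,\qquad\sum_l\beta_{i,l}^2\le\frac{2\lambda_i}{a^2\nu}. \tag{17}$$

*The adversary.* Each coordinate has a position $u_i$, initially 0, and a level $l_i$, initially $n_i-1$. It is *active* while $l_i\ge0$. For an active coordinate, define

$$\psi_i(\mathbf x)=\beta_{i,l_i}|x_i-u_i|+16^{l_i}/3.$$

At query $t$, choose an active $i$ maximizing $\psi_i(\mathbf x^t)$. Choose $\epsilon\in\{-1,1\}$ with $\epsilon(x_i^t-u_i)=|x_i^t-u_i|$. Using the current $u_i$ and $l_i$, define the affine function

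$$f_t(\mathbf x)=\beta_{i,l_i}\,\epsilon\,(x_i-u_i)+16^{l_i}/3-t\chi.$$

Then replace $u_i$ by $u_i-\epsilon h_{i,l_i}$, and lower $l_i$ by one. This can be done exactly $T$ times.

If the coordinate stays active, the update does not increase $\psi_i$ at any point. Indeed, its slope is divided by 4, the shift of $u_i$ adds at most $16^{l_i}/4$ in terms of the old level, and $\frac14+\frac1{48}\le\frac13$. By the choice of $i$, it follows that

$$f_{t'}(\mathbf x^t)\le f_t(\mathbf x^t)-\chi\qquad\text{for all }t'>t. \tag{18}$$

*The function.* Let $\kappa=\chi a^2\nu/2$, and define

$$\Phi(\mathbf f)=\max\Big\{\langle\boldsymbol\pi,\mathbf f\rangle-\tfrac\chi2\|\boldsymbol\pi\|^2:\ \boldsymbol\pi\in\mathbb R_+^T,\ \textstyle\sum_t\pi_t=1\Big\},\qquad g(\mathbf x)=\kappa\,\Phi\big(f_1(\mathbf x),\dots,f_T(\mathbf x)\big).$$

The function $\Phi$ is convex. Its gradient is the maximizer $\boldsymbol\pi$, which is the projection of $\mathbf f/\chi$ onto the simplex, so the gradient is $1/\chi$-Lipschitz. The middle term of (2) is therefore at most

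$$\frac\kappa{2\chi}\sum_i\Big(\sum_l\beta_{i,l}^2\Big)(y_i-x_i)^2\le\tfrac12\|\mathbf y-\mathbf x\|_H^2,$$

by (17). So $g$ satisfies (2).

The maximizer has the form $\pi_t=[f_t-\vartheta]_+/\chi$ for some $\vartheta$. Since $\pi_t\le1$, we have $\vartheta\ge f_t-\chi$. By (18), at $\mathbf x^t$ we thus have $\pi_{t'}=0$ for all $t'>t$. Hence $g(\mathbf x^t)$ and $g'(\mathbf x^t)$ can be computed from $f_1,\dots,f_t$ alone. The adversary returns these values, and all its answers agree with the final function $g$.

*The error.* Let $\mathbf u$ be the final vector of positions. It has at most $T$ nonzero entries, each at most $a$ in absolute value, so $\mathbf u\in G$. If $f_t$ was created at level $l$, then (17) gives

$$f_t(\mathbf u)\le-\tfrac23\,16^l+\tfrac13\,16^l-t\chi\le-\tfrac13-\chi.$$

Hence $g^*\le g(\mathbf u)\le-\kappa(\frac13+\chi)$. On the other hand, $f_T(\mathbf x^T)\ge\frac13-T\chi=0$, so $g(\mathbf x^T)\ge-\kappa\chi/2$. Therefore

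$$g(\mathbf x^T)-g^*\ge\frac\kappa3=\frac{\nu a^2}{18T}=\frac{\Lambda_{8T}R^2}{18\,T^{1+2/p}}.\qquad\square$$
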